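\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pc}{p_{\rm c}}
\newcommand{\pg}{p_{\rm g}}
\newcommand{\po}{p_{\rm o}}
\newcommand{\mg}{m_{\rm g}}
\newcommand{\Vg}{V_{\rm g}}
\newcommand{\Vp}{V_{\rm p}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathbb E_{\rm c}}
\newcommand{\Eg}{\mathbb E_{\rm g}}
\newcommand{\Eo}{\mathbb E_{\rm o}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{{\rm KL}}
\newcommand{\one}{\mathbf 1}

\title{Robustness Against Outliers In Any Dimension\\ By Learning The Whole Prior}
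\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression methods that give each sample its own Gaussian covariance and learn the prior of this covariance by maximizing the marginal likelihood. The gradient conjugate prior (GCP) networks of Gurevich and Stuke do so for scalar labels, with guarantees that depend on the distribution of the outliers. We show that, once the prior is left free above a fixed covariance floor, the marginal likelihood alone yields robustness that is uniform in the outliers and in the dimension of the labels. For a Gaussian ground truth with a proportion $\ep$ of arbitrary outliers, the fitted mean has breakdown point $1/2$ and error $O(\ep\sqrt{\ln(1/\ep)})$. The inverse Fisher information of the fitted marginal recovers the ground truth covariance up to $O(\ep\ln^{3/2}(1/\ep))$. For scalar labels, and for known covariance in any dimension, the worst-case error of the mean equals $\ep\sqrt{2\ln(1/\ep)}+O(\ep)$ standard deviations, and no family of priors able to represent the ground truth does better. We also prove a finite-sample guarantee for networks, with polynomially many samples and with outliers in both inputs and labels.
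\end{abstract}

\section{Introduction}

A few wrong labels can ruin both the mean and the variance reported by a regression model. One remedy is purely probabilistic: give each sample its own latent variance and learn the prior of this variance by maximizing the marginal likelihood~\cite{Lange,WangBlei}. No clipping threshold, divergence parameter, or proportion of outliers has to be chosen. Gurevich and Stuke~\cite{GS18,GS19} built their gradient conjugate prior (GCP) networks on this principle, and the same likelihood underlies deep evidential regression~\cite{Amini}. We ask how much protection the principle can give against \emph{arbitrary} outliers, and which priors give it.

For each input $x$, let the labels $y\in\R^d$ follow Huber's model~\cite{Huber}
\begin{equation}\label{eqHuber}
\pc=(1-\ep)\pg+\ep\po,\qquad \pg=\cN(\mg,\Vg).
\end{equation}
Here $\pg$ is the \emph{ground truth distribution} and $\po$ is an unknown \emph{outliers distribution}. The latter may have atoms and may depend on $\ep$ and $d$. We suppress $x$ until Sec.~\ref{secNetworks} and write
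$$
\ell:=\ln(1/\ep).
$$

Our results are the following. {\bf 1.} If the prior of the covariance matrix is learned without a parametric restriction, the error of the mean is $O(\ep\sqrt\ell)$, uniformly in $\po$ and $d$. There are no spurious equilibria within a distance of order $\ep^{-1/2}$, and the breakdown point is $1/2$ (Theorems~\ref{thMean} and~\ref{thBreakdown}). {\bf 2.} We find the best accuracy that learning a prior can achieve. For $d=1$, and for known covariance in any dimension, it is $\ep\sqrt{2\ell}+O(\ep)$, and the unrestricted prior attains it (Theorem~\ref{thLower}). {\bf 3.} An explicit functional of the learned prior recovers $\Vg$ up to $O(\ep\ell^{3/2})$, again uniformly in $\po$ and $d$ (Theorem~\ref{thVariance}). {\bf 4.} A guarantee for the mean persists for networks fitted to polynomially many samples (Theorem~\ref{thNetworks}).

\subsection{Main idea}

Let $\phi_\Sigma$ be the density of $\cN(0,\Sigma)$, and let $\cS$ be the set of symmetric matrices $\Sigma\succeq I$. Some floor on $\Sigma$ is needed to keep the likelihood bounded, and we choose units in which the floor is $I$. A \emph{prior} is any probability measure $G$ on $\cS$. Its marginal density and the loss are
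\begin{equation}\label{eqLoss}
q(z):=\int\phi_\Sigma(z)\,G(d\Sigma),\qquad \cL(m,G):=-\Ec\ln q(y-m).
\end{equation}
The symbols $\Ec,\Eg,\Eo$ denote expectations under $\pc,\pg,\po$. For $d=1$, an inverse gamma $G$ without the floor gives the Student's t loss of the GCP network.

After fitting $m$ and $G$, we report what we call, following~\cite{GS19}, the \emph{prognostic} mean and variance:
\begin{equation}\label{eqPrognostic}
m_{\rm p}:=m,\qquad \Vp:=\Bigl(\int\psi\psi^Tq\,dz\Bigr)^{-1},\qquad\text{where }\psi:=-\nabla\ln q.
\end{equation}
Thus $\Vp$ is the inverse Fisher information of $q$. The covariance of $q$ itself can be infinite.

An outlier $y$ pulls the mean with the force $\psi(y-m)$. Nothing in the model bounds this force, but the fit does. Suppose that no density of the form $(1-\ep)q_1+\ep q_2$ has a loss smaller than that of $q$ by more than $\ep^2$. We bound the mixture from below by its first term on clean samples and by its second term on outliers. Since $-(1-\ep)\ln(1-\ep)\le\ep$, this gives
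\begin{equation}\label{eqKey}
(1-\ep)\,\Eg\ln\frac{q_1}{q}+\ep\,\Eo\ln\frac{q_2}{q}\le\ep(\ell+1+\ep),
\end{equation}
where all densities are evaluated at $y-m$. We take for $q_1$ a single Gaussian that fits the clean samples at least as well as any prior does. We take for $q_2$ the fitted mixture with every component stretched in a direction $v$. This stretching raises the log-likelihood of an outlier by about $(v^T\psi)^2/2$ or more. Hence
$$
\Eo(v^T\psi)^2\le(2+o(1))\,\ell\qquad\text{for every unit vector } v.
$$
So the total force of the outliers is at most about $\ep\sqrt{2\ell}$, whatever the dimension is. The comparison adds only one atom to the prior, which is why it also works for finite networks.

\subsection{Related work}

Gurevich and Stuke~\cite{GS19} analyze the conjugate prior for $d=1$ in two regimes. In the first, $\po$ is fixed as $\ep\to0$, and the leading error $(m_{\rm o}-\mg)\ep$ is unbounded in the mean $m_{\rm o}$ of the outliers. In the second, the fitted parameters are fixed as $\ep\to0$, which sends the outliers to infinity. Neither regime gives a bound uniform in $\po$. Lucas~\cite{Lucas} showed that the Student's t estimator with learned degrees of freedom has an unbounded influence function; see~\cite{Ng} for a recent study of this parameter. With fixed degrees of freedom, the multivariate t fit belongs to a class of M-estimators whose breakdown point is at most of order $1/d$~\cite{Maronna}.

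Wang and Blei~\cite{WangBlei} proposed localizing a parameter and fitting its prior as a general route to robustness. Nonparametric maximum likelihood for the prior goes back to Kiefer and Wolfowitz~\cite{KW}, and testing optimality by mixing in another density is a classical tool~\cite{Lindsay}. For $d=1$, the model~\eqref{eqLoss} is therefore not new. Martin and Han~\cite{MartinHan} use it for robust regression. Han, Shetty, and Shkrob~\cite{HSS} prove near-optimal rates for it when all samples are Gaussian around the true mean, a setting different from~\eqref{eqHuber}. Jung and Gao~\cite{JungGao} treat empirical Bayes under~\eqref{eqHuber} for location mixtures, using a minimum distance estimator. For networks trained with the $\beta$-divergence, influence functions and breakdown points are studied in~\cite{GhoshJana}.

Dimension-free errors are known for estimators designed for the purpose. These use depth~\cite{CGR}, spectral filtering~\cite{DKK16,DKK18}, spectral objectives for sample weights~\cite{CDGS}, or adversarial training~\cite{GLYZ}. The best of them attain the minimax order $O(\ep)$, which we do not improve. To our knowledge, the results below are the first dimension-free guarantees under~\eqref{eqHuber} for an ordinary marginal likelihood. We also know of no earlier determination of the exact cost of this approach relative to the minimax order.

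\section{Learning the whole prior}\label{secApproach}

\subsection{The update}

A GCP step moves the prior towards the posterior of the current sample~\cite{GS18}. Without conjugacy, one can replace $G$ by a convex combination of $G$ and the posterior
$$
G(d\Sigma\,|\,z):=\phi_\Sigma(z)\,G(d\Sigma)/q(z),\qquad z=y-m,
$$
as in Newton's recursion~\cite{Newton}. Together with gradient descent in $m$, this leads to the averaged system
\begin{equation}\label{eqODE}
\dot m=F(m,G):=\Ec\,\psi(y-m),\qquad \dot G=\Ec\,G(\cdot\,|\,y-m)-G.
\end{equation}

\subsection{Equilibria}

The second equation in~\eqref{eqODE} never enlarges the support of $G$, so every point mass is stationary for it. The relevant priors are those that cannot be improved by moving their mass or by inserting an atom. We require this only approximately.

\begin{definition}\label{defEq}
An \emph{extension} of $G$ is a prior $\theta\delta_S+(1-\theta)\Phi(G)$, where $\theta\in[0,1]$, $S\in\cS$, and $\Phi(G)$ is the image of $G$ under a measurable map $\Phi:\cS\to\cS$. Let $\cL(m,G)<\infty$.
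\begin{enumerate}
\item $G$ is \emph{adapted} to $m$ if $\cL(m,G)\le\cL(m,G')+\ep^2$ for all extensions $G'$.
\item $(m,G)$ is an \emph{equilibrium} if $G$ is adapted to $m$ and $|F(m,G)|\le2\ep$.
\item $(m,G)$ is a \emph{minimum} if $\cL(m,G)\le\cL(m',G')+\ep^2$ for all $m'$ and all extensions $G'$.
\end{enumerate}
\end{definition}

Every minimum is an equilibrium, see~\eqref{eqShift}. For fixed $m$, the loss is convex in $G$. It is bounded from below, and it is finite for a heavy-tailed prior whenever $\Eo\ln(1+|y|)<\infty$. In that case minima exist. The size of this moment enters none of our bounds. The number $\ep$ serves only as a tolerance in Definition~\ref{defEq}; neither the loss nor~\eqref{eqPrognostic} involves it.

\begin{condition}\label{condV}
$I\preceq\Vg\preceq\kappa I$ for some $\kappa\ge1$.
\end{condition}

Condition~\ref{condV} is assumed throughout. The positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of ``small $\ep$'' depend \emph{only} on $\kappa$. The values of $c$ and $C$ may change from line to line. The method does not use $\kappa$. If $\Vg$ is known, one can take it as the floor, and then $\kappa=1$.

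\section{Prognostic mean}

We measure the error of the mean in standard deviations of the ground truth:
$$
r:=|\Vg^{-1/2}(m-\mg)|.
$$
Set $\kappa_*:=1$ if $d=1$ and $\kappa_*:=\kappa$ if $d\ge2$.

\begin{theorem}\label{thMean}
There are $c,C>0$ such that the following holds for all small $\ep>0$, all $d$, and all $\po$. Let
\begin{equation}\label{eqRstar}
r_*:=\ep\sqrt{2\kappa_*\ln(1/\ep)}+C\ep.
\end{equation}
If $G$ is adapted to $m$ and $r_*<r<c/\sqrt\ep$, then
\begin{equation}\label{eqDrift}
(\mg-m)^TF(m,G)>2\ep\,|\mg-m|.
\end{equation}
In particular, every equilibrium satisfies either $r\le r_*$ or $r\ge c/\sqrt\ep$.
\end{theorem}

Suppose that the first equation in~\eqref{eqODE} is started with $|m-\mg|<c/\sqrt\ep$ and the prior is kept adapted. By~\eqref{eqDrift}, the distance $|m-\mg|$ then decreases at a speed of at least $2\ep$ until $r\le r_*$. The next theorem shows that distant equilibria are never minima. It does not require $\ep$ to be small.

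\begin{theorem}\label{thBreakdown}
For all $\ep\in(0,1/2)$, all $d$, and all $\po$, every minimum satisfies
$$
\ln(1+r^2)\le\frac{\ep\,(2\ell+4+\ln\kappa)}{1-2\ep}.
$$
If $\ep$ is small, every minimum satisfies $r\le r_*$.
\end{theorem}

Thus the fitted mean has breakdown point $1/2$, the largest possible value for a translation equivariant estimator. Both theorems are proved in Appendix~\ref{appMean}.

One might hope to remove the logarithm in~\eqref{eqRstar} by a better choice of the family of priors. This is impossible.

\begin{theorem}\label{thLower}
For all small $\ep>0$ and all $d$, there is an outliers distribution $\po$ such that any pair $(m,G)$ with
\begin{equation}\label{eqLowerAssume}
\cL(m,G)\le\cL(\mg,\delta_{\Vg})+\ep^2,\qquad \cL(m,G)\le\inf_{m'}\cL(m',G)+\ep^2
\end{equation}
satisfies $r\ge\ep\sqrt{2\ln(1/\ep)}-C\ep$. For $d=1$, this also holds for all probability measures $G$ on $(0,\infty)$, without the floor.
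\end{theorem}

The proof is in Appendix~\ref{appLower}. Conditions~\eqref{eqLowerAssume} hold whenever the loss is minimized, up to $\ep^2$, over $m$ and over any family of priors that contains $\delta_{\Vg}$. They also hold for the conjugate family of~\cite{GS19}, whose loss tends to the Gaussian one as the degrees of freedom grow. Consequently, if $d=1$ or $\kappa=1$, the smallest worst-case error over all such families is
$$
\ep\sqrt{2\ln(1/\ep)}+O(\ep),
$$
and the unrestricted prior attains it. In the remaining cases, the leading terms of the two bounds differ by the factor $\sqrt\kappa$.

\section{Prognostic variance}

To recover the covariance, we need the floor to lie strictly below it. We write $\|\cdot\|$ for the operator norm.

\begin{condition}\label{condGap}
$\Vg\succeq2I$.
\end{condition}

\begin{theorem}\label{thVariance}
Let Condition~\ref{condGap} hold. For all small $\ep>0$, all $d$, and all $\po$, every equilibrium with $r\le1$, and in particular every minimum, satisfies
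$$
\|\Vp-\Vg\|\le C\ep\ln^{3/2}(1/\ep).
$$
\end{theorem}

The proof is in Appendix~\ref{appVariance}. No estimator can have a worst-case error of smaller order than $\ep$~\cite{CGR}. We do not claim that the exponent $3/2$ is sharp.

\begin{remark}
For Student's t-distribution with $2\alpha$ degrees of freedom and squared scale $\sigma/\alpha$, formula~\eqref{eqPrognostic} gives
$$
\Vp=\frac{\sigma(2\alpha+3)}{\alpha(2\alpha+1)}=\frac{\sigma}{\alpha-\frac{2\alpha}{2\alpha+3}}.
$$
This is the correction $\sigma/(\alpha-A(\alpha))$ of Gurevich and Stuke with their practical approximation $A(\alpha)\approx2\alpha/(2\alpha+3)$, see~\cite[Appendix~A]{GS19}. Their approximate formula is therefore exactly an inverse Fisher information, and~\eqref{eqPrognostic} extends it to all priors and dimensions.
\end{remark}

\section{Networks and finite training sets}\label{secNetworks}

The theorems above apply at each input $x$ for which the output of a network is an equilibrium. Achieving this at every $x$ might require a network as complex as $\po(y|x)$. We now show that, for the mean, only the complexity of the ground truth matters.

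\textbf{Networks.} We use mixture density networks~\cite{Bishop} whose components share one mean. Let $x\in[-1,1]^{d_0}$, let $N$ be the number of samples, and fix $B\ge2$. A \emph{network of size $k$} has $k$ hidden units. Each unit applies $\max(t,0)$ or $\min(t^2,1)$ to an affine function of $x$ and the preceding units. (The second activation makes products exact.) The outputs $m(x),\Sigma_1(x),\dots,\Sigma_k(x)$ are affine in $x$ and the hidden units. The prior is $G(x)=\sum_i\pi_i\delta_{\Sigma_i(x)}$ with trainable probabilities $\pi_i$. We admit only networks whose coefficients are at most $N^k$ in absolute value and which satisfy $|m(x)|\le B$ and $\Sigma_i(x)\in\cS$ for all $x$.

\textbf{Data.} Let $n=\lceil(1-\ep)N\rceil$ samples be drawn independently, with $x\sim\mu$ and $y\sim\cN(\mg(x),\Vg(x))$. The other $N-n$ samples are arbitrary points of $[-1,1]^{d_0}\times\R^d$ and may depend on the clean ones.

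\textbf{Fitting.} Labels of norm greater than $N$ are rescaled to norm $N$. Then we minimize
\begin{equation}\label{eqERM}
-\frac1N\sum_{j=1}^N\ln\sum_{i=1}^k\pi_i\,\phi_{\Sigma_i(x_j)}\bigl(y_j-m(x_j)\bigr)+kN^{-1/10}
\end{equation}
over all $k$ and all networks of size $k$.

\begin{theorem}\label{thNetworks}
Let $(\mg(x),\Vg(x))$ satisfy Condition~\ref{condV} for all $x$ and coincide with the outputs $(m(x),\Sigma_1(x))$ of some network of size $k_0$. Let $\ep>0$ be small and $N\ge(k_0d_0dB/\ep)^C$. Then each of the following holds with probability at least $1-1/N$.
\begin{enumerate}
\item The error $b(x):=\mg(x)-m(x)$ of the fitted network satisfies
$$
\int_{\{|b|\le1\}}|b|\,d\mu\le C\ep\sqrt{\ln(1/\ep)},\qquad \mu\{|b|>1\}\le C\ep\ln(B/\ep).
$$
\item Suppose that $\mg,\Vg$ are constant, $|\mg|\le B-2$, and~\eqref{eqERM} is minimized over networks whose outputs consist of bias terms only. Then $r\le r_*$. Under Condition~\ref{condGap}, also $\|\Vp-\Vg\|\le C\ep\ln^{3/2}(1/\ep)$.
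\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appNetworks}. We have not optimized the polynomial sample size.

\section{Conclusion}

Learning the whole prior of the covariance makes the marginal likelihood robust against arbitrary outliers, in any dimension and without knowledge of their proportion. The error of the mean exceeds the minimax order by a factor of order $\sqrt{\ln(1/\ep)}$, and no family of priors able to represent the ground truth avoids this factor. The ground truth covariance can be read off from the Fisher information of the fitted marginal.

Two questions remain open. We do not show that~\eqref{eqERM} can be minimized in polynomial time. Also, our finite-sample bound for the covariance covers only the input-independent case.

\appendix

\section{Auxiliary results}\label{appAux}

\subsection{Notation and smoothness}

We write
$$
V:=\Vg,\quad b:=\mg-m,\quad a:=V^{-1/2}b,\quad z:=y-m,\quad T:=\Sigma^{-1},\quad U:=Tz.
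$$
Then $r=|a|$, $r\le|b|\le\sqrt\kappa\,r$, and $0\prec T\preceq I$. We extend $\Ec,\Eg,\Eo$ to functions of $(z,\Sigma)$ by drawing $\Sigma$ from the posterior $G(\cdot\,|\,z)$. Under $\E_q$, we draw $\Sigma\sim G$ and then $z\sim\cN(0,\Sigma)$. The conditional law of $\Sigma$ given $z$ is the same in all four cases. If $\tilde q$ is the marginal density of $\Phi(G)$, Jensen's inequality gives
\begin{equation}\label{eqJensen}
\ln\frac{\tilde q(z)}{q(z)}\ge\E\Bigl[\ln\frac{\phi_{\Phi(\Sigma)}(z)}{\phi_\Sigma(z)}\Bigm|z\Bigr].
\end{equation}

The function $f:=-\ln q-\frac d2\ln2\pi$ is smooth and nonnegative, and
\begin{equation}\label{eqHessian}
\nabla f=\psi=\E[U|z],\qquad \nabla^2f=\E[T-UU^T|z]+\psi\psi^T\preceq I.
\end{equation}
If a function $g\ge0$ on $\R^d$ satisfies $\nabla^2g\preceq AI$, then its quadratic upper bound at any point is nonnegative. Therefore,
\begin{equation}\label{eqSemi}
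|\nabla g|^2\le2Ag,\qquad \sqrt{g(u')}\le\sqrt{g(u)}+\sqrt{A/2}\,|u'-u|.
\end{equation}
In particular, $f$ grows at most quadratically and $|\psi|^2\le2f$ (cf.~\cite{JiangZhang}). Thus $F$ is well defined whenever the loss is finite. For $|v|\le1$, \eqref{eqHessian} yields
\begin{equation}\label{eqShift}
\cL(m+\ep v,G)\le\cL(m,G)-\ep\,\Ec[v^T\psi]+\ep^2/2.
\end{equation}
Hence $|F|\le3\ep/2$ at a minimum.

\subsection{The loss on clean samples}

For $u\in\R^d$, set
$$
\Lambda(u):=\KL\bigl(\cN(V^{1/2}u,V)\,\|\,q\bigr),\qquad \Theta(u):=\Lambda(u)-\tfrac12\ln(1+|u|^2).
$$
By~\eqref{eqHessian}, $\nabla^2\Lambda\preceq\kappa I$. Moreover, $\nabla\Lambda(a)=V^{1/2}\Eg\psi$.

\begin{lemma}\label{lBest}
We have $\Theta\ge0$ on $\R^d$, $\Theta(a)=\Eg\ln(\phi_{V+bb^T}/q)$, and
\begin{equation}\label{eqGlobalForce}
\Bigl|\nabla\Lambda(a)-\frac a{1+r^2}\Bigr|\le C\sqrt{\Theta(a)}.
\end{equation}
\end{lemma}

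\begin{proof}
The identity follows from $\KL(\cN(b,V)\,\|\,\cN(0,V+bb^T))=\frac12\ln(1+r^2)$.

Clearly $\Theta(0)\ge0$. Let $\rho:=|u|>0$. The map $z\mapsto u^TV^{-1/2}z/\rho$ sends $\cN(V^{1/2}u,V)$ to $\cN(\rho,1)$. It sends $q$ to a mixture $\bar q$ of centered univariate Gaussians. For $s>0$, put
$$
\tau:=\frac1{1+\rho^2}-\frac1s<1,\qquad \omega:=\frac{\tau\rho^2}{1-\tau}.
$$
For $t\sim\cN(\rho,1)$, a Gaussian integral gives
$$
\E\,\frac{\phi_s(t)}{\phi_{1+\rho^2}(t)}=\sqrt{\frac{1-\tau(1+\rho^2)}{1-\tau}}\;e^{\omega/2}=\sqrt{(1-\omega)e^{\omega}}\le1.
$$
Averaging over $s$ and using Jensen's inequality, we get $\E\ln(\bar q/\phi_{1+\rho^2})\le0$. By the data processing inequality,
$$
\Lambda(u)\ge\KL(\cN(\rho,1)\,\|\,\bar q)\ge\KL(\cN(\rho,1)\,\|\,\phi_{1+\rho^2})=\tfrac12\ln(1+\rho^2).
$$
Finally, $\nabla^2\Theta\preceq(\kappa+1)I$, and~\eqref{eqSemi} applied to $\Theta$ gives~\eqref{eqGlobalForce}.
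\end{proof}

Near the origin, we need an estimate with a relative error.

\begin{lemma}\label{lLocal}
Let $q$ in the definition of $\Lambda$ be any even probability density. Suppose that $|a|\le1$, $\Lambda(a)\le\delta\le1$, and
\begin{equation}\label{eqBounded}
\Lambda(u)\le C\quad\text{for }|u|\le5.
\end{equation}
Then $|\nabla\Lambda(u)-u|\le C\delta^{1/4}|u|$ for $|u|\le1$. For a prior on $\cS$, condition~\eqref{eqBounded} follows from the other assumptions.
\end{lemma}

\begin{proof}
The last claim follows from~\eqref{eqSemi}. By a linear change of variables, assume that $V=I$. Let $n_u$ and $\E_u$ be the density and the expectation of $\cN(u,I)$. Since $\ln t\le t-1$, Pinsker's inequality gives
\begin{equation}\label{eqPinsker}
\E_u\Bigl|\ln\frac q{n_u}\Bigr|\le\Lambda(u)+2\int(q-n_u)_+\le\Lambda(u)+\sqrt{2\Lambda(u)}.
\end{equation}
Set $h:=\ln(q/n_a)$. Then $\E_a|h|\le3\sqrt\delta$, and $\E_u|h|\le C$ for $|u|\le5$. Since $n_u=e^{|u-a|^2/2}\sqrt{n_an_{2u-a}}$, the Cauchy--Schwarz inequality yields
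$$
\E_u|h|\le C\delta^{1/4}\quad\text{for }|u|\le2.
$$
We have $\Lambda(u)=\frac12|u-a|^2-\E_uh$ and $|t^2-1|\le2\cosh t$. Hence, for $|u|\le1$ and a unit vector $v$,
$$
|\partial_v^2\Lambda(u)-1|=\bigl|\E_u\bigl[h\,((v^T(z-u))^2-1)\bigr]\bigr|\le\sqrt e\,\bigl(\E_{u+v}|h|+\E_{u-v}|h|\bigr)\le C\delta^{1/4}.
$$
As $\Lambda$ is even, $\nabla\Lambda(0)=0$, and the lemma follows by integration.
\end{proof}

\subsection{Adapted priors}

\begin{lemma}\label{lAdapted}
Let $\ep$ be small, and let $G$ be adapted to $m$. Then $\Theta(a)\le2\ep$, and for every measurable map $w:\cS\to\R^d\setminus\{0\}$,
\begin{equation}\label{eqOutliers}
\Eo\,\frac{(w(\Sigma)^Tz)^2}{w(\Sigma)^T\Sigma\,w(\Sigma)}\le(\sqrt{2\ell}+1)^2.
\end{equation}
In particular, $\Eo(v^T\psi)^2\le\Eo(v^TU)^2\le(\sqrt{2\ell}+1)^2$ for all unit vectors $v$.
\end{lemma}

\begin{proof}
Let $S:=V+bb^T$. The marginal density $q'$ of $\frac12\delta_S+\frac12G$ satisfies both $q'\ge\sqrt{\phi_Sq}$ and $q'\ge q/2$. Therefore,
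$$
\ep^2\ge\Ec\ln(q'/q)\ge\tfrac12(1-\ep)\Theta(a)-\ep\ln2,
$$
which gives $\Theta(a)\le2\ep$.

Next, let $\Phi(\Sigma):=\Sigma+\ell\,\Sigma ww^T\Sigma/(w^T\Sigma w)$. By the Sherman--Morrison formula,
$$
\ln\frac{\phi_{\Phi(\Sigma)}(z)}{\phi_\Sigma(z)}=\frac{\ell}{2(1+\ell)}\,\frac{(w^Tz)^2}{w^T\Sigma w}-\frac12\ln(1+\ell).
$$
We apply~\eqref{eqKey} to the extension $(1-\ep)\delta_S+\ep\Phi(G)$. The first term in~\eqref{eqKey} equals $(1-\ep)\Theta(a)\ge0$. By~\eqref{eqJensen}, the left-hand side of~\eqref{eqOutliers} is thus at most $(1+1/\ell)(2\ell+4+\ln(1+\ell))$. For small $\ep$, this is less than $(\sqrt{2\ell}+1)^2$. For the last claim, take $w=Tv$ and use $v^TTv\le1$.
\end{proof}

\section{Proofs of Theorems~\ref{thMean} and~\ref{thBreakdown}}\label{appMean}

\subsection{Proof of Theorem~\ref{thMean}}

1. We have
\begin{equation}\label{eqBalance}
b^TF=(1-\ep)\,a^T\nabla\Lambda(a)+\ep\,a^TV^{1/2}\Eo\psi,
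\end{equation}
and Lemma~\ref{lAdapted} gives $|V^{1/2}\Eo\psi|\le\sqrt\kappa(\sqrt{2\ell}+1)$. Together with~\eqref{eqGlobalForce} and $\Theta(a)\le2\ep$, this yields
$$
b^TF\ge r\Bigl(\frac r{1+r^2}-C\sqrt\ep\Bigr).
$$
Choose $C_1=C_1(\kappa)$ large enough. Then $b^TF\ge r\sqrt\ep>2\ep|b|$ whenever $C_1\sqrt\ep\le r\le1/(C_1\sqrt\ep)$.

2. Let $r\le C_1\sqrt\ep$. Then $\Lambda(a)\le r^2/2+2\ep\le C\ep$. We claim that
\begin{equation}\label{eqForce}
|V^{1/2}\Eo\psi|\le\sqrt{2\kappa_*\ell}+C.
\end{equation}
Given this claim, Lemma~\ref{lLocal} and~\eqref{eqBalance} imply
$$
b^TF\ge r\bigl((1-C\ep^{1/4})\,r-\ep\sqrt{2\kappa_*\ell}-C\ep\bigr).
$$
Since $\ep^{1/4}\sqrt\ell$ is bounded, the right-hand side exceeds $2\ep\sqrt\kappa\,r\ge2\ep|b|$ for $r>r_*$, provided the constant in~\eqref{eqRstar} is large enough. This proves~\eqref{eqDrift}, which is incompatible with $|F|\le2\ep$.

3. For $d\ge2$, \eqref{eqForce} was shown in part~1. Let $d=1$, and rescale so that $V=1$ and $T\le\kappa$. Then $\psi(z)=z\tau(z)$ with $\tau(z):=\E[T|z]\le\kappa$. The function $\tau$ is nonincreasing in $z^2$, because its derivative with respect to $z^2$ is $-\frac12{\rm Var}(T|z)$.

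By~\eqref{eqSemi}, $\Lambda(0)\le C\ep$. Hence, by~\eqref{eqPinsker}, the function $h:=\ln(q/\phi_1)$ satisfies $\int_0^1|h|\,dz\le C\sqrt\ep$. On $[0,1]$ we have $h'(z)=z(1-\tau(z))\le-z(\tau(1)-1)$. If $\tau(1)>1$, it follows that
$$
h(z)-h(z+1/2)\ge(\tau(1)-1)/8\quad\text{for }0\le z\le1/2.
$$
Integrating over $z$, we obtain $\tau(1)\le1+C\sqrt\ep$. Considering $|z|\le1$ and $|z|>1$ separately, we get
$$
\psi(z)^2\le\kappa^2+(1+C\sqrt\ep)\,\E[Tz^2|z].
$$
Now~\eqref{eqOutliers} with $w=1$ gives~\eqref{eqForce}. \qed

\subsection{Proof of Theorem~\ref{thBreakdown}}

Let $\Phi(\Sigma):=\Sigma+bb^T$, and let $\tilde q$ be the marginal density of $\Phi(G)$. For any $u\in\R^d$,
$$
u^T\Phi(\Sigma)^{-1}u=\min_{s\in\R}\bigl((u+sb)^TT(u+sb)+s^2\bigr).
$$
Take $u=z-b$ and $s=1$. Since $\det\Phi(\Sigma)\le(1+|b|^2)\det\Sigma$, we obtain
\begin{equation}\label{eqRecenter}
\tilde q(y-\mg)\ge e^{-1/2}(1+|b|^2)^{-1/2}\,q(y-m)\quad\text{for all }y.
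\end{equation}
We compare $(m,G)$ with $(\mg,(1-\ep)\delta_V+\ep\Phi(G))$. By~\eqref{eqKey} and~\eqref{eqRecenter},
$$
(1-\ep)\Lambda(a)\le\ep(\ell+1+\ep)+\tfrac\ep2\bigl(1+\ln(1+|b|^2)\bigr).
$$
Here $\Lambda(a)\ge\frac12\ln(1+r^2)$ by Lemma~\ref{lBest}, and $1+|b|^2\le\kappa(1+r^2)$. This gives the first claim. For small $\ep$, it implies $r\le1$, and then $r\le r_*$ by Theorem~\ref{thMean}. \qed

\section{Proof of Theorem~\ref{thLower}}\label{appLower}

By an affine change of variables, assume that $\mg=0$ and $V=I$, so that $a=-m$. The function $\Lambda$ is not affected by this change. Write $y=(y_1,y')$ with $y_1\in\R$. Let $\nu$ be the product of the Lebesgue measure in $y_1$ and the standard Gaussian measure in $y'$. Define $R>0$ by $\phi_1(R+2)=4\ep$. Then $R\ge\sqrt{2\ell}-3$ for small $\ep$. We take
$$
\po(dy):=(1-|y_1-R|)_+\,\nu(dy).
$$
If $d=1$ and there is no floor, the loss is still well defined because $q(z)\le1/|z|$. We may assume that $r\le1/2$.

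1. We first show that the fitted density stays close to the Gaussian one where the outliers lie. Set
$$
h(y):=\ln\frac{q(y-m)}{\phi_I(y)},\qquad D:=\Lambda(a)=-\Eg h=\Eg(e^h-1-h),\qquad X:=\int_{\{|y_1-R|\le2\}}|h|\,d\nu.
$$
We have $|h|\le1+(e^h-1-h)$ and $e^h-1-h\ge0$. Also, $\phi_1(y_1)\ge4\ep$ on the domain of integration. Hence $X\le4+D/(4\ep)$. The first condition in~\eqref{eqLowerAssume} shows that $D$ is finite and that
$$
(1-\ep)D\le\ep^2+\ep\,\Eo h\le\ep^2+\ep X\le\ep^2+4\ep+D/4.
$$
Thus $D\le6\ep$ and $X\le6$.

2. Condition~\eqref{eqBounded} holds. For priors with the floor, this is stated in Lemma~\ref{lLocal}. Let $d=1$ and let $G$ be arbitrary. By Pinsker's inequality, $q$ gives probability at least $1/5$ to the set $\{1\le|z|\le2\}$. A centered Gaussian with variance outside a suitable interval $[1/C,C]$ gives this set probability at most $1/10$. Therefore, $G([1/C,C])\ge1/10$ and $q(z)\ge ce^{-Cz^2}$, which implies~\eqref{eqBounded}.

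3. We now replace $m$ by $m+\ep e_1$, where $e_1$ is the first coordinate vector. By Lemma~\ref{lLocal}, the expected loss under $\pg$ increases by at most $(1+C\ep^{1/4})(\ep r+\ep^2/2)$. The expected loss under $\po$ becomes
$$
-\Eo\ln\phi_I(y-\ep e_1)-\Eo h(y-\ep e_1).
$$
The first term has changed by $-\ep R+\ep^2/2$. The second has changed by at most $\ep X$, because the density $(1-|y_1-R|)_+$ is $1$-Lipschitz. The second condition in~\eqref{eqLowerAssume} therefore gives
$$
-\ep^2\le(1+C\ep^{1/4})\,\ep r-\ep^2R+C\ep^2.
$$
Hence $r\ge\ep\sqrt{2\ell}-C\ep$. \qed

\section{Proof of Theorem~\ref{thVariance}}\label{appVariance}

Set $\eta:=\ep\ell^{3/2}$. For matrices, $O(\cdot)$ refers to the operator norm. By Theorem~\ref{thMean} and Lemma~\ref{lAdapted},
$$
|b|\le C\ep\sqrt\ell,\qquad D:=\Lambda(a)\le3\ep.
$$
Let $p$ be the density of $z$ under $\pg$, that is, the density of $\cN(b,V)$. Then $\int(\sqrt q-\sqrt p)^2\le D$. For any set $\mathcal A$ and any bounded function $g$, this implies
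\begin{equation}\label{eqHellinger}
q(\mathcal A)\le2p(\mathcal A)+2D,\qquad |\E_qg-\Eg g|\le2\sqrt{D\,\Eg g^2}+D\sup|g|.
\end{equation}
The number $D$ is also the KL divergence between the joint laws of $(z,\Sigma)$ under $\Eg$ and $\E_q$. By the Donsker--Varadhan inequality, for $X=X(z,\Sigma)\ge0$,
\begin{equation}\label{eqDV}
\Eg X\le D+\ln\E_qe^X\le D+\E_q(e^X-1).
\end{equation}
Below, $v$ and $w$ are unit vectors. Under $\E_q$ and given $\Sigma$, the variable $v^TU$ is a centered Gaussian with variance at most $1$. Hence
\begin{equation}\label{eqSubG}
\E_q\bigl[e^{(v^TU)^2/4}\bigm|\Sigma\bigr]\le\sqrt2.
\end{equation}
By~\eqref{eqDV}, $\Eg(v^TU)^2\le C$. Together with Lemma~\ref{lAdapted}, this makes all the expectations below finite.

1. \emph{Stationarity.} Let $M>0$ and $t:=\ep/M$. Let $Y=Y(\Sigma)$ be symmetric matrices such that $\|\Sigma^{1/2}Y\Sigma^{1/2}\|_{\rm F}\le M$ (Frobenius norm) and $T-tY\preceq I$. Then $\Phi(\Sigma):=(T-tY)^{-1}$ belongs to $\cS$. Since $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$,
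$$
\ln\frac{\phi_{\Phi(\Sigma)}(z)}{\phi_\Sigma(z)}\ge\frac t2\bigl(z^TYz-{\rm tr}\,\Sigma Y\bigr)-\frac{\ep^2}2.
$$
As $G$ is adapted, \eqref{eqJensen} yields
\begin{equation}\label{eqStat}
\Ec\bigl[z^TYz-{\rm tr}\,\Sigma Y\bigr]\le3\ep M.
\end{equation}
Define the symmetric matrices
$$
H:=\Eg\nabla^2f,\qquad \Gamma:=\Eg[T-UU^T]=H-\Eg\psi\psi^T.
$$
Taking $Y=Tvv^TT$ and $M=1$ in~\eqref{eqStat}, we get $-(1-\ep)v^T\Gamma v-\ep\le3\ep$. Thus
\begin{equation}\label{eqGammaLower}
\Gamma\succeq-5\ep I.
\end{equation}

2. \emph{A two-sided perturbation that respects the floor.} We claim that
\begin{equation}\label{eqZ}
|\Eg Z|\le C\eta,\qquad\text{where } Z:=(v^TU)(w^Tz-w^TU)-v^T(I-T)w.
\end{equation}
Let $\lambda:=16\kappa\ell$. We split $\cS$ into $\cS_0:=\{\Sigma:w^T\Sigma w\le\lambda\}$ and its complement $\cS_1$.

Put $u_1:=Tv$, $u_2:=(I-T)w$, $M:=\sqrt\lambda+1$, $t:=\ep/M$, and
$$
Y:=\one_{\cS_0}\Bigl(\frac{u_1u_2^T+u_2u_1^T}2+\frac t4u_1u_1^T\Bigr).
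$$
On $\cS_0$, we have $|\Sigma^{1/2}u_1|\le1$ and $|\Sigma^{1/2}u_2|^2=w^T(\Sigma-2I+T)w\le\lambda$. So the norm condition of part~1 holds. Furthermore, $I-T\succeq(I-T)^2\succeq u_2u_2^T$. Hence, on $\cS_0$,
$$
I-T+tY\succeq(u_2+tu_1/2)(u_2+tu_1/2)^T\succeq0.
$$
Therefore~\eqref{eqStat} applies and gives $\Ec[\one_{\cS_0}Z]\le3\ep M+t/4$. Replacing $v$ by $-v$, we obtain $|\Ec[\one_{\cS_0}Z]|\le C\ep\sqrt\ell$. By Lemma~\ref{lAdapted},
$$
\Eo(v^TU)^2\le C\ell,\qquad \Eo(w^TU)^2\le C\ell,\qquad \Eo[\one_{\cS_0}(w^Tz)^2]\le C\lambda\ell.
$$
Thus $\Eo[\one_{\cS_0}|Z|]\le C\ell^{3/2}$, and so $|\Eg[\one_{\cS_0}Z]|\le C\eta$.

To treat $\cS_1$, let $\mathcal A:=\{z:(w^Tz)^2>\lambda\}$. Gaussian tail bounds give $p(\mathcal A)\le\Eg[\one_{\mathcal A}(w^Tz)^2]\le\ep$. On the other hand, $q(\mathcal A)\ge0.3\,G(\cS_1)$. By~\eqref{eqHellinger}, $G(\cS_1)\le C\ep$. Now~\eqref{eqDV} and~\eqref{eqSubG} yield
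$$
\Eg\bigl[\one_{\cS_1}\bigl(1+(v^TU)^2/4\bigr)\bigr]\le D+e\sqrt2\,G(\cS_1)\le C\ep,
$$
and the same holds with $w$ in place of $v$. Moreover, $\Eg[\one_{\cS_1}(w^Tz)^2]\le\lambda\,\Eg\one_{\cS_1}+\ep\le C\ep\ell$. Hence $\Eg[\one_{\cS_1}|Z|]\le C\ep\ell$, and~\eqref{eqZ} follows.

3. \emph{The fitted score is close to the Gaussian score.} Gaussian integration by parts gives
$$
\Eg[Uz^T]=\Eg[\psi z^T]=HV+(\Eg\psi)b^T=HV+O(\eta).
$$
Since $\Eg Z=v^T(\Eg[Uz^T]-I+\Gamma)w$, relation~\eqref{eqZ} means that $\Gamma=I-HV+O(\eta)$. Equivalently,
\begin{equation}\label{eqH}
V^{-1}-H=\Gamma V^{-1}+O(\eta).
\end{equation}
Let $\psi_0:=V^{-1}(z-b)$. Then $\Eg\psi\psi_0^T=H$ and $\Eg\psi_0\psi_0^T=V^{-1}$. Therefore,
$$
W:=\Eg(\psi-\psi_0)(\psi-\psi_0)^T=V^{-1}-H-\Gamma=-\Gamma(I-V^{-1})+O(\eta).
$$
Let $\gamma$ be the largest eigenvalue of $\Gamma$, and let $v$ be a corresponding unit eigenvector. Then
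$$
0\le v^TWv=-\gamma\,v^T(I-V^{-1})v+O(\eta).
$$
By Condition~\ref{condGap}, $v^T(I-V^{-1})v\ge1/2$, so $\gamma\le C\eta$. With~\eqref{eqGammaLower}, this gives $\|\Gamma\|\le C\eta$. In view of~\eqref{eqH}, we conclude that
\begin{equation}\label{eqW}
\|W\|\le C\eta,\qquad \|H-V^{-1}\|\le C\eta.
\end{equation}

4. \emph{From the ground truth to the fitted marginal.} Fix any unit vector $v$, and set $s:=v^T\psi$ and $s_0:=v^T\psi_0$. Under $\Eg$, the variable $s_0$ is a centered Gaussian with variance at most $1/2$. By~\eqref{eqW},
$$
\Eg(s-s_0)^2\le C\eta,\qquad |\Eg[s_0(s-s_0)]|\le C\eta.
$$
Let $\chi$ be the projection of $\R$ onto $[-R,R]$, where $R:=4\sqrt\ell$. Put
$$
\Delta:=\chi(s)-\chi(s_0),\qquad g:=\chi(s)\Delta=\chi(s_0)\Delta+\Delta^2.
$$
Then $|\Delta|\le|s-s_0|$, $|g|\le2R^2$, and $\Eg g^2\le C\ell\eta$. Furthermore,
$$
|\chi(s_0)\Delta-s_0(s-s_0)|\le2(s-s_0)^2+s_0^2\,\one_{\{|s_0|>R/2\}}.
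$$
Indeed, the left-hand side is at most $2|s_0||s-s_0|$. It vanishes unless $\max(|s|,|s_0|)>R$, and in that case either $|s_0|>R/2$ or $|s-s_0|\ge|s_0|$. It follows that $|\Eg g|\le C\eta$. By~\eqref{eqHellinger},
$$
|\E_qg|\le C\bigl(\eta+\sqrt{\ep\ell\eta}+\ep\ell\bigr)\le C\eta.
$$

By~\eqref{eqSubG} and Jensen's inequality, $\E_qe^{s^2/4}\le\sqrt2$. Hence $\E_q[s^2\one_{\{|s|>R\}}]\le C\ep$. Since $|s(s-\chi(s_0))-g|\le2s^2\one_{\{|s|>R\}}$, we get
$$
\E_qs^2=\E_q[s\chi(s_0)]+O(\eta).
$$
Integration by parts and~\eqref{eqHellinger} give
$$
\E_q[s\chi(s_0)]=(v^TV^{-1}v)\,q\{|s_0|<R\}=v^TV^{-1}v+O(\ep).
$$
As $\E_qs^2=v^T\Vp^{-1}v$ and $v$ is arbitrary, $\|\Vp^{-1}-V^{-1}\|\le C\eta$. Since $V^{-1}\succeq I/\kappa$, inversion completes the proof. \qed

\section{Proof of Theorem~\ref{thNetworks}}\label{appNetworks}

We use the notation of Appendix~\ref{appAux} at each $x$. Subtracting a constant, we take $f\ge0$ as the loss of a sample.

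1. \emph{The size of the fitted network.} The network of size $2$ with $m=0$ and $\Sigma_i=N^2I$ has $f\le d\ln N+1/2$ at every training sample. For each size, the admitted parameters form a compact set. Hence~\eqref{eqERM} has a minimizer, and the size $k$ of any minimizer is at most $CdN^{1/10}\ln N$. We will compare it with networks of size at most $k+k_1$, where $k_1:=k_0+C(d^2+\ell)$. By the assumption on $N$, we have $k_1N^{-1/10}\le\ep^2/3$. Adding idle units and atoms of probability zero, we regard all these networks as networks of one size $K\le CdN^{1/10}\ln N$.

2. \emph{Uniform convergence on the clean samples.} By induction over the units, the outputs of a network of size $K$ are bounded by $N^{CK^2}$. For a fixed choice of activations, they are also $N^{CK^2}$-Lipschitz in the coefficients. Thus
\begin{equation}\label{eqEnvelope}
0\le f\le|y-\mg(x)|^2+4B^2+CdK^2\ln N.
\end{equation}
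Let $\mathcal B:=\{(x,y):|y-\mg(x)|^2\le Cd\ln N\}$, with $C$ so large that a clean sample falls outside $\mathcal B$ with probability at most $N^{-3}$. With probability at least $1-1/(2N)$, all clean samples lie in $\mathcal B$, and then none of them is rescaled. On $\mathcal B$, we have $f\le M:=CB^2dK^2\ln N$. By~\eqref{eqEnvelope} and the Cauchy--Schwarz inequality, the complement of $\mathcal B$ contributes at most $CM/N$ to $\Eg f$.

The function $e^{-f}$ is Lipschitz in $(m,\Sigma_i,\pi_i)$ with a constant polynomial in $d$ and $K$, and $e^{-f}\ge e^{-M}$ on $\mathcal B$. So $f\one_{\mathcal B}$ is $e^{CM}$-Lipschitz in the parameters of admitted networks. There are at most $CK^2d^2d_0$ parameters and $2^K$ choices of activations. Hence the functions $f\one_{\mathcal B}$ have a $1/N$-net in the supremum norm with at most $\exp(CK^2d^2d_0M)$ elements.

We apply Hoeffding's inequality to the elements of the net. Altogether, with probability at least $1-1/N$ and for all networks of size $K$, the average of $f$ over the clean samples differs from $\Eg f$ by at most
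$$
CM\sqrt{K^2d^2d_0M/N}\le C(d_0dB)^CN^{-1/10}\ln^6N\le\ep^2/3.
$$

Let $\pg$ now denote the joint law of a clean sample $(x,y)$. Define
$$
\pc:=\frac nN\,\pg+\frac1N\sum_j\delta_{(x_j,y_j)},
$$
where the sum runs over the other $N-n$ samples. Since $n/N\ge1-\ep$, we can write $\pc=(1-\ep)\pg+\ep\po$ with a probability measure $\po$ on pairs $(x,y)$. On the above event, \emph{no network of size $k+k_1$ has a loss $\Ec f$ smaller than that of the fitted network by more than $\ep^2$.}

3. \emph{Four competitors.} Choose a continuous piecewise linear function $\omega$ on $[0,\infty)$ with $O(\ell)$ pieces such that, for $t\ge0$,
$$
0\le\omega(t^2)\le\frac1{\max(t,\ep)},\qquad \omega(t^2)\ge\frac1{4t}\ \text{ if }\ep\le t\le1,\qquad \omega(t^2)=0\ \text{ if }t\ge2.
$$
For example, interpolate the values $\omega(4)=0$ and $\omega(4^{-j})=2^{j-1}$, $0\le j\le\lceil\log_2(1/\ep)\rceil$, and extend by constants. Set $v(x):=\omega(|b(x)|^2)\,b(x)$, so that $|v|\le1$. For a vector $u$, let $G^u$ be the image of $G$ under $\Sigma\mapsto\Sigma+uu^T$. With $S:=V+bb^T$, consider the $x$-dependent pairs
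$$
\bigl(m,\tfrac12\delta_S+\tfrac12G\bigr),\quad \bigl(m,(1-\ep)\delta_S+\ep G^v\bigr),\quad (m+\ep v,G),\quad \bigl(\mg,(1-\ep)\delta_V+\ep G^b\bigr).
$$

Each of them is a network of size $k+k_1$. Indeed, we keep the hidden units of the fitted network and of the ground truth. We add $O(\ell)$ units to compute $\omega$ and $O(d^2)$ units to compute $|b|^2$, $v$, $bb^T$, and $vv^T$. For the products we use $4st=(s+t)^2-(s-t)^2$ and the identity $t^2=N^2\min((t/N)^2,1)$, valid for $|t|\le N$. All coefficients are at most $N^{k+k_0+C}$. The constraint on the mean holds because $m+\ep v$ is a convex combination of $m$ and $\mg$.

Write $\Theta$ for the value of $\Theta(a)$ at $x$. As in Lemma~\ref{lAdapted}, the first competitor gives
\begin{equation}\label{eqNetTheta}
\int\Theta\,d\mu\le2\ep.
\end{equation}
For the second one, note that $\ln(\phi_{\Sigma+vv^T}/\phi_\Sigma)\ge(v^TU)^2/4-1/2$. Thus~\eqref{eqKey}, \eqref{eqJensen}, and $\Theta\ge0$ give $\Eo(v^T\psi)^2\le C\ell$. The third one and~\eqref{eqShift} give $\Ec[v^T\psi]\le2\ep$. Combining the last two bounds, we obtain
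\begin{equation}\label{eqNetForce}
\int\omega(|b|^2)\,a^T\nabla\Lambda(a)\,d\mu=\Eg[v^T\psi]\le C\ep\sqrt\ell.
\end{equation}
The fourth competitor, together with~\eqref{eqKey}, \eqref{eqRecenter}, Lemma~\ref{lBest}, and $|b|\le2B$, gives
$$
\int\ln(1+r^2)\,d\mu\le C\ep\ln(B/\ep).
$$
Since $|b|>1$ implies $r^2>1/\kappa$, this proves the second bound in item~1.

4. \emph{The error on the remaining inputs.} At each $x$ with $r\le2$,
\begin{equation}\label{eqPointwise}
a^T\nabla\Lambda(a)\ge r^2/10-Cr\Theta.
\end{equation}
To see this, fix a small $\delta_0=\delta_0(\kappa)$. If $r^2\le\delta_0$ and $\Theta\le\delta_0$, the left-hand side is at least $r^2/2$ by Lemma~\ref{lLocal}. In any case, it is at least $r^2/5-Cr\sqrt\Theta$ by~\eqref{eqGlobalForce}. If $\Theta>\delta_0$, then $\sqrt\Theta\le C\Theta$. If $r^2>\delta_0$, then $Cr\sqrt\Theta\le r^2/10+C\Theta\le r^2/10+Cr\Theta$. This proves~\eqref{eqPointwise}.

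The weight $\omega(|b|^2)$ vanishes for $r\ge2$ and satisfies $\omega(|b|^2)\,r\le1$. Hence \eqref{eqNetTheta}--\eqref{eqPointwise} yield $\int\omega(|b|^2)\,r^2\,d\mu\le C\ep\sqrt\ell$. For $\ep\le|b|\le1$, the integrand is at least $|b|/(4\kappa)$. The set $\{|b|<\ep\}$ contributes at most $\ep$ to $\int|b|\,d\mu$. This proves item~1.

5. \emph{The input-independent case.} Parts~1 and~2 apply to the restricted class as well. Thus the fitted pair $(m,G)$ cannot be improved by more than $\ep^2$ by any pair that has a mean of norm at most $B$ and at most $k+1$ atoms with entries bounded by $N^{k+1}$. Every extension used in Appendices~\ref{appAux}, \ref{appMean}, and~\ref{appVariance} satisfies
$$
S\preceq(\kappa+|b|^2)I\preceq NI,\qquad \Phi(\Sigma)\preceq(1+\ell+|b|^2)\Sigma\preceq N\Sigma,
$$
and is therefore such a prior. The proof of the first claim of Theorem~\ref{thBreakdown} gives $|b|\le1$. Then $|m+\ep v|\le B$ for all $|v|\le1$, and~\eqref{eqShift} gives $|F|\le2\ep$. The proofs of Theorems~\ref{thMean} and~\ref{thVariance} now apply without change, which gives item~2. \qed

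\end{document}
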